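# A Short Proof of Posterior Concentration for Stochastically Revealed Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a distribution of utilities from the purchases of budget-constrained customers. For von Mises–Fisher utilities, Birge, Li and Sun (2022) showed that the posterior concentrates at a nearly parametric rate in the Wasserstein distance. Their proof uses hypothesis tests, packing numbers, Bessel function estimates and a high-probability bound on the marginal likelihood. In this paper, we give a short, self-contained proof that uses none of these. On every dataset, the marginal likelihood is at least a polynomially small multiple of every likelihood in the model. Applying this fact to both the true parameter and the sampled parameter reduces the theorem to one integral. The proof keeps the original radius and improves the failure probability.

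## 1 Introduction

The revealed preference problem asks what the choices of an agent disclose about the agent's utility. It originates in economics (Samuelson, 1948; Afriat, 1967), was later cast as a learning problem (Beigman and Vohra, 2006), and is closely tied to inverse optimization (Ahuja and Orlin, 2001). Birge, Li and Sun (2022) let each customer draw a separate utility vector, and they estimate the utility distribution by posterior sampling. Their main theorem (Theorem 1 of that paper) states that a posterior sample nearly reproduces the true distribution of the observations. More recently, Chan et al. (2026) established posterior consistency for related Bayesian models of inverse optimization.

In this paper, we give an elementary proof of that theorem. Let $L_\theta$ be the likelihood of $T$ observations, $M$ its average under the prior, and $\theta^*$ the true parameter. A volume estimate shows that $L_\theta\le C_TM$ for all $\theta$ and all datasets, where $C_T$ is polynomial in $T$. Consequently,
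$$
\frac{L_\theta L_{\theta^*}}{M}\le C_T\sqrt{L_\theta L_{\theta^*}}. \tag{1}
$$
The left side is the joint density of the dataset and a posterior sample. The right side factorizes over the observations, so it can be integrated exactly. Markov's inequality then gives the theorem.

**Related Literature:** Two approaches to posterior concentration are relevant here.

Test-based: Ghosal et al. (2000) cover the model with small balls and test each ball against the truth. They bound the denominator of the posterior separately, outside an exceptional event. Birge, Li and Sun (2022) follow this route and import the existence of the tests. Birgé (2015) gives a non-asymptotic theory that is also based on coverings and tests.

Affinity-based: The square root of a likelihood ratio has an explicit expectation, namely a power of the Hellinger affinity. Barron and Cover (1991) use this for penalized likelihood estimators. The same device avoids coverings when the likelihood in the posterior is raised to a power less than one (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). For the ordinary posterior, Walker (2004) and Martin and Hong (2012) avoid tests, but still need a covering and a probabilistic bound on the denominator. The argument closest to ours is the consistency argument of Walker and Hjort (2001) for the ordinary posterior. It bounds one square root of the likelihood ratio by its maximum and integrates the other. It requires separate control of the maximum likelihood and of the denominator.

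We replace those two probabilistic estimates with one deterministic bound on their ratio. Bounds of this kind are familiar as worst-case regret bounds for Bayesian mixtures (Cesa-Bianchi and Lugosi, 2006, Chapter 9), and our volume argument is in the style of Blum and Kalai (1999). Thus both ingredients are known, and our contribution is the short proof obtained by combining them in (1). Section 2 describes the model, Section 3 states the results, and Section 4 discusses the scope of the argument. Appendices A, B.1 and B.2 contain the complete proof of the theorem.

## 2 Model Setup

A customer with utility vector $u$ on the unit sphere $\mathcal S^{n-1}$ faces prices $a\in\mathbb R^n_+$ and a budget $b\in\mathbb R_+$. The customer buys an optimal solution of
$$
\mathrm{LP}(u,a,b):\qquad \max_x\ u^\top x\quad\text{s.t.}\quad a^\top x\le b,\quad x\in[0,1]^n .
$$

**Assumption 1.** The utilities $u_t$ are i.i.d. from a distribution $\mathcal P_u$. The pairs $(a_t,b_t)$ are i.i.d. from a distribution $\mathcal P_{a,b}$ and are independent of the utilities.

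The original paper also bounds the prices from above and below, which we will not need. The learner sees the dataset $\mathcal D_T=(z_1,\dots,z_T)$, where $z_t=(x_t^*,a_t,b_t)$ and $x_t^*$ solves $\mathrm{LP}(u_t,a_t,b_t)$.

**The challenge of the analysis.** An observation $z=(x,a,b)$ reveals only that the utility lies in
$$
\mathcal U(z):=\{u\in\mathcal S^{n-1}: x\text{ solves }\mathrm{LP}(u,a,b)\}.
$$
The likelihood is an integral over this region. In general it has no closed form, and different parameters may be indistinguishable. Our proof uses only pointwise comparisons of utility densities, and these survive integration over any region.

## 3 Gaussian Setting

Suppose that $\mathcal P_u$ has the von Mises–Fisher density $f(\cdot\,;\theta^*)$, where for $\theta=(\mu,\kappa)$,
$$
f(u;\theta):=\frac{\exp(-\kappa\mu^\top u)}{\int_{\mathcal S^{n-1}}\exp(-\kappa\mu^\top v)\,dv}.
$$
The sign in the exponent follows the original paper and plays no role. Define
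$$
p_\theta(z):=\int_{\mathcal U(z)}f(u;\theta)\,du .
$$
For fixed $(a,b)$, the feasible polytope has finitely many vertices. Two vertices tie only on a null set of utilities, and each vertex is optimal on a nonempty open set. Hence $p_\theta(\cdot,a,b)$ is the probability mass function of the purchase, and it is positive at every vertex. In other words, $p_\theta$ is the density of one observation with respect to the measure $\nu$ that draws $(a,b)$ from $\mathcal P_{a,b}$ and gives mass one to each vertex.

**Assumption 2.** For some $0<\underline\kappa<\bar\kappa$, the prior $\mathbb P_0$ is uniform on $\Theta:=\mathcal S^{n-1}\times(\underline\kappa,\bar\kappa)$, and $\theta^*\in\Theta$.

The likelihood, the marginal likelihood and the posterior are
$$
L_\theta:=\prod_{t=1}^Tp_\theta(z_t),\qquad M:=\int_\Theta L_\theta\,\mathbb P_0(d\theta),\qquad \mathbb P_T(d\theta):=\frac{L_\theta}{M}\,\mathbb P_0(d\theta).
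$$
For $k=1,2$, let
$$
\mathcal W_k(\theta,\theta'):=\inf\big(\mathbb E\|Z-Z'\|_2^k\big)^{1/k},
$$
where the infimum is over couplings of observations $Z\sim p_\theta$ and $Z'\sim p_{\theta'}$. We write $\mathcal W:=\mathcal W_1$ for the Wasserstein distance and set $K:=\max(1,\bar\kappa)$.

**Theorem 1.** *For $\alpha\in[0,1/2]$ and $T\ge2$, define*
$$
\Theta_T:=\Big\{\theta\in\Theta:\ \mathcal W(\theta,\theta^*)\le\max(8,8\bar\kappa)\,\frac{n\log T}{T^{1/2-\alpha}}\Big\}.
$$
*Under Assumptions 1–2, with the expectation taken over $\mathcal D_T$,*
$$
\mathbb E\big[\mathbb P_T(\Theta_T)\big]\ \ge\ 1-T^{-10Kn}\ \ge\ 1-\frac2T-\frac1{4T^{2\alpha}\log^2T}. \tag{2}
$$
*Moreover, $\mathbb P_T(\Theta_T)\to1$ almost surely, and hence in probability.*

The last bound in (2), together with convergence in probability, is the theorem of Birge, Li and Sun (2022). Their bound is vacuous at $T=1$. Our proof in fact controls an exponential moment of the error, so it also gives a mean-square bound.

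**Corollary 1.** *Let $\theta_T$ be drawn from $\mathbb P_T$. Under Assumptions 1–2, with the expectation taken over $\mathcal D_T$ and $\theta_T$,*
$$
\mathbb E\big[\mathcal W(\theta_T,\theta^*)^2\big]\le\frac{2n(n+1)\log(16KT)}{T}.
$$

The corollary shows that the typical error is at most of order $n\sqrt{\log(KT)/T}$. In particular, this bound grows only logarithmically with $\bar\kappa$, while the radius of $\Theta_T$ grows linearly.

The original statement does not name the order of the Wasserstein distance. Its proof writes $W_2$, but bounds that distance by $\sqrt n$ times the total variation distance, which is the inequality for order one. The next proposition settles the order-two reading as well. It is not used in the proof of Theorem 1.

**Proposition 1.** *Replace $\mathcal W$ by $\mathcal W_2$ in the definition of $\Theta_T$.*

*(i) If $\alpha\ge1/4$, then Theorem 1 still holds.*

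*(ii) If $\alpha<1/4$, and $a=(1,\dots,1)$ and $b=n$ almost surely, then*
$$
\limsup_{T\to\infty}\ \inf_{\theta^*\in\Theta}\ \mathbb E_{\theta^*}\big[\mathbb P_T(\Theta_T)\big]\le\frac12 .
$$

The last bound in (2) tends to one uniformly in $\theta^*$, so part (ii) shows that it is false for order two when $\alpha<1/4$. Theorem 1 and part (i) therefore cover both readings for every $\alpha$ at which they are true.

## 4 Discussions

We close with three remarks on the scope of the argument.

Query-based model: Suppose the learner chooses each $(a_t,b_t)$ using the earlier observations. Inequality (1) is unaffected, because it holds for every dataset. Let $\rho_t(\theta):=\sum_x\sqrt{p_\theta(x,a_t,b_t)\,p_{\theta^*}(x,a_t,b_t)}$, where the sum is over the vertices. For fixed $\theta$, successive conditioning shows that $\sqrt{L_\theta/L_{\theta^*}}\prod_t\rho_t(\theta)^{-1}$ has mean one. Then (1) gives $\mathbb E\prod_t\rho_t(\theta_T)^{-1}\le C_T$, which is the adaptive form of the main estimate (4) below.

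Multiple constraints: The proof of Theorem 1 uses only that the feasible set is a nonempty polytope in $[0,1]^n$. It therefore applies, with the same constants, to any feasible system of finitely many linear constraints on that cube.

Limits of the method: We need enough prior mass near every parameter, whereas the general theory needs it only near $\theta^*$. The uniform prior provides this at no cost, but nonparametric priors usually do not. The method also retains a logarithmic factor, which local entropy arguments remove under further conditions (Birgé, 2015). The $\delta$-corruption model of Birge, Li and Sun (2022) concerns a different estimator and is not treated here.

## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review* 8, 67–77.

Ahuja, R. K. and Orlin, J. B. (2001). Inverse optimization. *Operations Research* 49, 771–783.

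Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.

Beigman, E. and Vohra, R. (2006). Learning from revealed preference. *ACM Conference on Electronic Commerce*, 36–42.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47, 39–66.

Birge, J. R., Li, X. and Sun, C. (2022). Learning from stochastically revealed preference. *Advances in Neural Information Processing Systems* 35. Statements are cited from arXiv:2206.01484.

Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *Journal of Statistical Planning and Inference* 166, 67–77.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35, 193–205.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

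Chan, T. C. Y., Sandholtz, N. and Yousefi, N. (2026). Uncertainty quantification in data-driven inverse optimization via Bayesian inference. arXiv:2605.25288.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Gibbs, A. L. and Su, F. E. (2002). On choosing and bounding probability metrics. *International Statistical Review* 70, 419–435.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.

Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

Samuelson, P. A. (1948). Consumption theory in terms of revealed preference. *Economica* 15, 243–253.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics* 32, 2028–2043.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society, Series B* 63, 811–821.

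Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2180–2210.

## Appendix A: Auxiliary Lemmas

The two inequalities in this section are classical (Le Cam, 1973; Gibbs and Su, 2002), and we include their proofs. For probability densities $p$ and $q$, the Hellinger affinity and the total variation distance are
$$
\rho(p,q):=\int\sqrt{pq},\qquad D_{TV}(p,q):=\frac12\int|p-q|=1-\int\min(p,q).
$$
For $p=p_\theta$ and $q=p_{\theta'}$, we write $\rho(\theta,\theta')$ and $D_{TV}(\theta,\theta')$.

**Lemma 1.** *For any two densities, $\rho^2\le1-D_{TV}^2\le\exp(-D_{TV}^2)$.*

*Proof.* Since $pq=\min(p,q)\max(p,q)$, the Cauchy–Schwarz inequality gives
$$
\rho^2\le\int\min(p,q)\cdot\int\max(p,q)=(1-D_{TV})(1+D_{TV}).
$$
The second inequality is $1-s\le e^{-s}$. ∎

**Lemma 2.** *For $k=1,2$, we have $\mathcal W_k(\theta,\theta')^k\le n^{k/2}D_{TV}(\theta,\theta')$.*

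*Proof.* Use the same $(a,b)$ in both observations. Given $(a,b)$, let both purchases equal the vertex $x$ with probability $\min\{p_\theta(x,a,b),p_{\theta'}(x,a,b)\}$, and pair the remaining masses independently. The two observations differ with probability $D_{TV}(\theta,\theta')$. They are always within distance $\sqrt n$, because both purchases lie in $[0,1]^n$. ∎

## Appendix B: Proofs for Section 3

### B.1 Key Lemma for Theorem 1

**Lemma 3.** *Let $C_T:=(16KT)^{n+1}$. For every dataset and every $\theta\in\Theta$, we have $L_\theta\le C_TM$.*

*Proof.* Fix $\theta=(\mu,\kappa)$. Suppose that $\theta'=(\mu',\kappa')$ satisfies $\|\kappa'\mu'-\kappa\mu\|_2\le d$. Passing from $\theta$ to $\theta'$ multiplies the numerator and the denominator of $f$ by factors in $[e^{-d},e^d]$. Integrating over $\mathcal U(z)$ gives
$$
e^{-2d}\,p_\theta(z)\le p_{\theta'}(z)\le e^{2d}\,p_\theta(z). \tag{3}
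$$
Set $r:=1/(4KT)$ and
$$
B:=\{\theta'\in\Theta:\ \|\mu'-\mu\|_2\le r,\ |\kappa'-\kappa|\le rK\}.
$$
On $B$ we may take $d=2rK=1/(2T)$ in (3), so $L_{\theta'}\ge e^{-1}L_\theta$. Under the prior, $\kappa'$ and $\mu'$ are independent, and we treat them in turn.

- The set $(1-r)\kappa+r\cdot(\underline\kappa,\bar\kappa)$ is a subinterval of $(\underline\kappa,\bar\kappa)$ with probability $r$. All its points are within $rK$ of $\kappa$.
- Generate $\mu'$ as $y/\|y\|_2$, where $y$ is uniform in the ball of radius $2$ about the origin. With probability $(r/4)^n$, we have $\|y-\mu\|_2\le r/2$. Since $\mu'$ is the point of the sphere nearest to $y$, this implies $\|\mu'-\mu\|_2\le2\|y-\mu\|_2\le r$.

Therefore $\mathbb P_0(B)\ge r(r/4)^n$. Since $e<4$,
$$
M\ge e^{-1}\,\mathbb P_0(B)\,L_\theta\ge(r/4)^{n+1}L_\theta=L_\theta/C_T. \qquad\blacksquare
$$

### B.2 Proof of Theorem 1

Apply Lemma 3 to $\theta$ and to $\theta^*$, and take the geometric mean. This gives $\sqrt{L_\theta L_{\theta^*}}\le C_TM$, which is (1). For $\theta_T$ drawn from the posterior,
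$$
\begin{aligned}
\mathbb E\big[\rho(\theta_T,\theta^*)^{-T}\big]
&=\int_\Theta\rho(\theta,\theta^*)^{-T}\int\frac{L_\theta L_{\theta^*}}{M}\,d\nu^{\otimes T}\ \mathbb P_0(d\theta)\\
&\le C_T\int_\Theta\rho(\theta,\theta^*)^{-T}\int\sqrt{L_\theta L_{\theta^*}}\,d\nu^{\otimes T}\ \mathbb P_0(d\theta)\\
&=C_T.
\end{aligned} \tag{4}
$$
Here the first line uses Tonelli's theorem and the fact that the dataset has density $L_{\theta^*}$. The second line is (1). The last line holds because the inner integral factorizes into $\rho(\theta,\theta^*)^T$.

Let $\epsilon:=8K\sqrt n\,\log T/\sqrt T$. If $\theta\notin\Theta_T$, then $D_{TV}(\theta,\theta^*)>\epsilon$ by Lemma 2. By Lemma 1, the latter inequality implies $\rho(\theta,\theta^*)^{-T}>e^{T\epsilon^2/2}$. Markov's inequality and (4) now give
$$
\mathbb E\big[1-\mathbb P_T(\Theta_T)\big]\le\mathbb P\big(D_{TV}(\theta_T,\theta^*)>\epsilon\big)\le C_T\,e^{-T\epsilon^2/2}\le T^{12Kn}\,T^{-22Kn}=T^{-10Kn}. \tag{5}
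$$
For the last inequality, $T\ge2$ and $K\ge1$ give $16KT\le T^4\cdot T^K\cdot T\le T^{6K}$, so $C_T\le T^{12Kn}$. Also $T\epsilon^2/2=32K^2n\log^2T\ge22Kn\log T$, because $32\log2>22$.

This proves (2). The bounds in (5) are summable in $T$, so $\sum_T(1-\mathbb P_T(\Theta_T))$ is finite almost surely, and its terms tend to zero. ∎

### B.3 Proof of Corollary 1

Lemmas 1 and 2 give $T\mathcal W^2/(2n)\le\log\rho^{-T}$. By Jensen's inequality and (4),
$$
\frac{T}{2n}\,\mathbb E\big[\mathcal W(\theta_T,\theta^*)^2\big]\le\log C_T=(n+1)\log(16KT). \qquad\blacksquare
$$

### B.4 Proof of Proposition 1

(i) Let $\alpha\ge1/4$ and $\theta\notin\Theta_T$. Lemma 2 with $k=2$ gives
$$
D_{TV}(\theta,\theta^*)>\frac{(8K\sqrt n\log T)^2}{\sqrt T}\ge\epsilon,
$$
since $8K\sqrt n\log T\ge1$. Hence (5) applies unchanged.

(ii) We use the two-point method of Le Cam (1973). Fix $\kappa\in(\underline\kappa,\bar\kappa)$ and $\beta\in(1/2,1-2\alpha)$, and let $e_1$ be the first coordinate vector. For large $T$, set
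$$
d:=T^{-\beta},\qquad \theta:=(e_1,\kappa),\qquad \theta':=(e_1,\kappa+d).
$$
Let $A$ and $A'$ be the sets $\Theta_T$ centered at $\theta$ and $\theta'$, respectively.

We first show that $A$ and $A'$ are disjoint. The whole cube is feasible, so the first coordinate of the purchase is almost surely the indicator of $\{e_1^\top u>0\}$. Let $g(\kappa)$ be the probability of this event under $(e_1,\kappa)$. Differentiating under the integral gives
$$
g'(\kappa)=-g(\kappa)\big(1-g(\kappa)\big)\Big(\mathbb E[e_1^\top u\mid e_1^\top u>0]-\mathbb E[e_1^\top u\mid e_1^\top u\le0]\Big)<0 .
$$
In any coupling, the two indicators differ with probability at least $|g(\kappa+d)-g(\kappa)|$. Thus $\mathcal W_2(\theta,\theta')\ge cT^{-\beta/2}$ for some $c>0$ and all large $T$. Since $\beta/2<1/2-\alpha$, this eventually exceeds twice the radius of $\Theta_T$, and then $A\cap A'=\emptyset$.

On the other hand, (3) gives
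$$
1-\rho(\theta,\theta')=\frac12\int\Big(\sqrt{p_{\theta'}/p_\theta}-1\Big)^2p_\theta\,d\nu\le\frac12(e^d-1)^2=o(1/T).
$$
The two distributions of $\mathcal D_T$ therefore have affinity $\rho(\theta,\theta')^T\to1$. By Lemma 1, their total variation distance tends to zero. Consequently,
$$
\mathbb E_\theta[\mathbb P_T(A)]+\mathbb E_{\theta'}[\mathbb P_T(A')]\le\mathbb E_\theta[\mathbb P_T(A)+\mathbb P_T(A')]+o(1)\le1+o(1).
$$
At least one of the two terms on the left is at most $1/2+o(1)$. ∎
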